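\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\setcitestyle{round}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{A Cube-Root Law for Very Justified Envy\\ in Balanced Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much can agents gain if priority violations of up to $k$ ranks are tolerated? I answer this question, up to constant factors, for markets with $n$ agents, $n$ unit-capacity objects, and independent, uniformly random preferences and priorities. For every $k$, the best attainable average rank is with high probability of order $\min\{\log n,(n/(k+1))^{1/3}\}$. Once $k$ exceeds a constant multiple of $n/\log^2 n$, this order can be reached without making anyone worse off than under Deferred Acceptance. In contrast, Threshold Acceptance has average rank $(1+o(1))\log n$ at every threshold. The same law governs tie-breaking: with $B$ equally likely priority classes, the best stable matching has average rank of order $\min\{\log n,B^{1/3}\}$.
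\end{abstract}

\section{Introduction}

Respecting priorities is costly. Consider a market with $n$ agents, $n$ unit-capacity objects, and independent, uniformly random preferences and priorities. Deferred Acceptance (DA) selects the best matching without justified envy, and it gives the average agent roughly her $(\log n)$-th choice. A planner who ignores priorities can keep the average rank bounded.

\citet{hamdan} proposes a way to move between these extremes. He calls envy \emph{very justified} when the envious agent outranks the holder of the object by more than $k$ places, and he asks only that such envy be eliminated. His $k$-Threshold Acceptance ($k$-TA) mechanism does so, and his simulations of the market above suggest that moderate thresholds bring large gains. This leaves open what a given threshold is worth to a planner who uses it as well as possible.

This paper determines that value for every threshold, up to constant factors. With high probability, the smallest average rank of a matching free of very justified envy has order
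\[
\min\Big\{\log n,\ \Big(\frac{n}{k+1}\Big)^{1/3}\Big\}
\]
(Theorem \ref{main}). Thresholds up to $n/\log^3n$ therefore improve on DA by at most a constant factor. On the other hand, tolerating violations across any fixed fraction of the priority list makes the average rank bounded, and nothing less does. When $k$ is at least a constant multiple of $n/\log^2n$, the optimal order is attained by a matching that every agent likes at least as much as DA.

The mechanism $k$-TA obtains none of this gain. Although it assigns many more first choices than DA in Hamdan's simulations, its average rank is $(1+o(1))\log n$ for every $k$ (Proposition \ref{ta}).

The proofs also give the value of optimal tie-breaking. If each object places each agent at random in one of $B$ priority classes, the best stable matching has average rank of order $\min\{\log n,B^{1/3}\}$ (Theorem \ref{coarse}).

The exponent has the following informal explanation. At average rank $\lambda$, an object is envied by about $\lambda$ agents. The threshold thus gives it a choice of holder with probability about $\delta=\lambda k/n$. Meanwhile, a share $e^{-\Theta(\lambda)}$ of the objects is not near the top of anyone's list. Filling them pins down some agents, whose envy pins down others, and so on. The pinned set grows by a factor $\exp(\Theta(\delta^{-1/2}))$ when the average rank is halved. It remains small only if $\delta^{-1/2}\lesssim\lambda$, that is, if $\lambda^3\gtrsim n/k$.

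\paragraph{Related Literature.} The closest work is \citet{hamdan}, whose evidence on ranks comes from simulations. The two ends of the law are known. The logarithmic average rank of DA goes back to \citet{wilson}, \citet{knuth} and \citet{pittel}, and \citet{nikzad} shows that the unconstrained optimum is bounded. \citet{ortega} proves that Immediate Acceptance has the same expected average rank as DA to first order. Proposition \ref{ta} is the analogue for the mechanisms in between.

\citet{ozaz} show that almost all agents can be improved over DA when violations are unrestricted. Improvements under restricted violations are studied by \citet{erdil} for coarse priorities, by \citet{dur} for general sets of allowable violations, and by \citet{oa}. The last parts of Theorems \ref{main} and \ref{coarse} quantify what improvements of the first two kinds can achieve. Other relaxations of stability in random markets limit the number of violations \citep{che,abz}, whereas here every single violation must be small. \citet{anr} compare lotteries for breaking ties, while Theorem \ref{coarse} lets tie-breaking depend on preferences.

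Several tools are borrowed. Generating proposals by independent draws is due to \citet{wilson}. The integral formula for stable matchings and Conway's lattice argument are in \citet{knuth}. Following a single long chain of offers through a random market is the method of \citet{kmp} and \citet{akl}. The backtracking in Section \ref{upper} is in the spirit of the depth-first search of \citet{ks}.

\paragraph{Outline.} Section \ref{model} sets up the random market. Section \ref{results} states and proves the results. Section \ref{conclusion} discusses their limits.

\section{Model}\label{model}

There are $n$ agents and $n$ objects with one seat each, and every object is acceptable. Each agent $i$ has a \emph{cost} $u_{is}$, uniform on $[0,n]$, and a \emph{score} $v_{is}$, uniform on $[0,1]$, at each object $s$. All these variables are independent. Agents prefer lower costs, and lower scores mean higher priority. Preferences and priorities are thus independent and uniformly random.

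A matching $\nu$ is a bijection from agents to objects. (An empty seat would itself cause very justified envy under Hamdan's definition.) Its \emph{average rank} $r(\nu)$ is the mean position of $\nu(i)$ in $i$'s preference list, where a first choice counts as $1$. Agent $i$ \emph{envies} $s$ if she prefers it to $\nu(i)$. The pair $(i,s)$ \emph{blocks} $\nu$ if she also has a lower score at $s$ than its holder. Three restrictions on blocking pairs are used. A matching is
\begin{itemize}
\item \emph{free of very justified envy} at threshold $k\in\{0,\dots,n-1\}$ if in each blocking pair the agent outranks the holder by at most $k$ places;
\item \emph{$\varepsilon$-fair} if in each blocking pair their scores differ by at most $\varepsilon$;
\item \emph{$B$-stable} if in each blocking pair their scores lie in the same \emph{class}, where the classes are the $B$ equal subintervals of $[0,1]$.
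\end{itemize}
If only classes count as priorities, then $B$-stability is ordinary stability, and DA run on the scores is DA with an independent lottery at each object.

Under $k$-TA, unmatched agents propose down their lists in rounds. An empty object holds its best proposer. An occupied object exchanges its holder for its best new proposer only if the latter outranks the holder by more than $k$ places. The case $k=0$ is DA \citep{gs}. Preferences are taken to be truthful throughout.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The parameters $k$ and $B$ may depend on $n$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tO(1)$ denotes a quantity bounded by a fixed power of $\log n$. Immaterial rounding is ignored.

\begin{remark}\label{basic}
The following hold w.h.p.
\begin{enumerate}
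\item[(a)] For a given $\varepsilon\ge\log^{-4}n$, each subinterval of $[0,1]$ of length $\varepsilon$ contains between $\varepsilon n/2$ and $2\varepsilon n$ of each object's scores.
\item[(b)] For every matching $\nu$, the average cost $\bar x$ satisfies $r(\nu)\le2\bar x+C$ and $\bar x\le2r(\nu)+C$.
\end{enumerate}
\end{remark}

Both follow from Chernoff bounds. For (b), let $u_{(j)}$ be an agent's $j$-th lowest cost. Then $\max_j(j-2u_{(j)})$ and $\max_j(u_{(j)}-2j)$ have exponential upper tails, independently across agents.

\section{Results}\label{results}

\begin{theorem}[\textbf{Cube-root law}]\label{main}
There are constants $c,C>0$ such that the following hold w.h.p.\ for any threshold $k=k(n)$, where $R=\min\{\log n,(n/(k+1))^{1/3}\}$.
\begin{enumerate}
\item[(i)] Every matching free of very justified envy has average rank at least $cR$.
\item[(ii)] Some matching free of very justified envy has average rank at most $CR$.
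\item[(iii)] If $k\ge Cn/\log^2n$, the matching in (ii) can be chosen so that no agent is worse off than under DA.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Optimal tie-breaking}]\label{coarse}
There are constants $c,C>0$ such that, for any $B=B(n)\ge1$, w.h.p.\ the smallest average rank of a $B$-stable matching lies between $c\min\{\log n,B^{1/3}\}$ and $C\min\{\log n,B^{1/3}\}$. If $B\le c\log^2n$, the upper bound is met by a $B$-stable matching in which no agent is worse off than under DA.
\end{theorem}

Both theorems are derived in Section \ref{derive} from a lower bound and a construction. I begin with the benchmark that the construction improves on.

\subsection{Threshold Acceptance}

\begin{proposition}[\textbf{No first-order gain}]\label{ta}
For any $k=k(n)$, the average rank under $k$-TA is $(1+o(1))\log n$ w.h.p.
\end{proposition}

\begin{proof}
Generate each proposal by drawing uniform objects until one appears that the proposer has not tried. The algorithm ends when all objects have been drawn, which takes $(1+o(1))n\log n$ draws w.h.p. The sum of ranks is the number of proposals, so the upper bound follows.

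Fix $\eta\in(0,1)$ and consider the first $(1-\eta)n\log n$ draws. W.h.p.\ at least $n^\eta/2$ objects remain undrawn. Call the first draw of an object a \emph{discovery}. An agent who makes a discovery draws again only after somebody else draws the same object. Her number of discoveries is thus dominated by $1+\mathrm{Bin}(n\log n,1/n)$, and w.h.p.\ it is at most $10\log n$ for all agents. Each draw is a discovery with probability at least $n^{\eta-1}/2$, so w.h.p.\ no agent makes more than $Cn^{1-\eta}\log n$ draws. Hence only a vanishing share of draws repeat an earlier draw of the same agent, and there are at least $(1-\eta-o(1))n\log n$ proposals.
\end{proof}

\subsection{The lower bound}

\begin{proposition}[\textbf{Impossibility}]\label{lower}
There are constants $\kappa,\lambda_1>0$ such that, if $\lambda_1\le\lambda\le\kappa\log n$, then w.h.p.\ every $(\kappa/\lambda^3)$-fair matching has average rank greater than $\lambda$.
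\end{proposition}

The proof compares a fair matching with an unfinished run of DA. Let $K$ be a large absolute constant, to be fixed in Lemma \ref{contract}, and put
\[
\Lambda=e^{9K},\qquad f=\frac1{30\Lambda\lambda},\qquad \kappa=\frac1{900\Lambda^3},\qquad \varepsilon=\frac{\kappa}{\lambda^3}=\frac{f^2}{\Lambda\lambda}.
\]
Take $\lambda_1$ large in terms of $\Lambda$. In particular, $e^{-\lambda}\le f^2$.

Run DA one draw at a time. An unmatched agent who has made fewer than $n^{1/4}$ draws picks a uniform object and a uniform score, and proposes unless she has tried that object before. \emph{Time} $t$ means $nt$ draws. Let $y_s(t)$ be the score of the holder of $s$, or $1$ if $s$ is empty. Let $Y(t)=\sum_sy_s(t)$, and let $\rho(t)$ count the empty objects. Call an object \emph{contested} if its two best proposals have scores within $\varepsilon$. W.h.p., for all $t\in[\lambda,\Lambda\lambda]$,
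\begin{equation}\label{stats}
\begin{gathered}
\tfrac12ne^{-t}\le\rho(t)\le2ne^{-t},\qquad Y(t)=n\frac{1-e^{-t}}t+O(n^{2/3}),\\
\sum_sy_s(t)^2\le\frac{3n}{t^2},\qquad \#\{\text{contested objects}\}\le2\varepsilon tn.
\end{gathered}
\end{equation}
For independent draws this follows from the bounded differences inequality, and w.h.p.\ at most $n^{1/3}$ draws are ignored. The run cannot stall, since at least $n^{0.9}/2$ agents are unmatched and at most $n^{3/4}\log n$ have used up their draws.

Fix a matching $\nu$. At time $t$, agent $i$ is \emph{late} if she has not proposed to $\nu(i)$. A pair $(i,s)$ is \emph{pending} if $i$ prefers $s$ to $\nu(i)$ and has not proposed to $s$. A pending pair is \emph{live} if $v_{is}<y_s(t)$. Let $\Gamma(t)$ be the smallest set of objects such that
\begin{itemize}
\item $\Gamma(t)$ contains all empty objects;
\item if $i$ is late and $\nu(i)\in\Gamma(t)$, then $\Gamma(t)$ contains the object that $i$ holds in the run, if any, and every $s$ for which $(i,s)$ is live.
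\end{itemize}
Let $D(t)=|\Gamma(t)|$, and let $N(t)$ count the live pairs $(i,s)$ with $\nu(i)\in\Gamma(t)$.

Let $t<t'$. Whatever is empty, late or live at $t'$ is also so at $t$. If a late agent $i$ holds $s$ at $t'$, then at $t$ either she holds $s$ or $(i,s)$ is live. Hence $\Gamma(t')\subseteq\Gamma(t)$ and
\begin{equation}\label{mono}
N(t)\ge N(t')+M,
\end{equation}
where $M$ counts the pairs $(i,s)$ pending at $t'$ with $\nu(i)\in\Gamma(t')$ and $y_s(t')\le v_{is}<y_s(t)$.

\begin{lemma}[\textbf{Contraction}]\label{contract}
Let $f\le F\le1$, $t\ge\lambda$ and $t'=te^{KF}\le\Lambda\lambda$. Condition on a run up to $t'$ that satisfies \eqref{stats}. With probability at least $1-1/n$, every $\varepsilon$-fair matching with $D(t')\le24F^4n$ satisfies
\[
4N(t')+FD(t')\le N(t)+\rho(t')\log(4\Lambda\lambda F)+\log n.
\]
\end{lemma}

\begin{proof}
Write $y_s,Y,\rho$ for the values at $t'$. Each agent's order over her untried objects, and her scores there, are still uniform and independent across agents.

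Explore $\Gamma(t')$ by means of \emph{requests}. A request $(s,z)$ records that $\nu^{-1}(s)$ has score at most $z+\varepsilon$ at $s$. Begin with $(s,1)$ for each empty $s$, and answer open requests in a fixed order. To answer $(s,z)$, consider $i=\nu^{-1}(s)$. If she is not late, simply close the request. If she is late, also open $(s',y_{s'})$ for the object $s'$ she holds, and $(s',v_{is'})$ for each live pair $(i,s')$, omitting objects that were requested before. She envies all these objects under $\nu$, so fairness makes the new requests valid.

Call a request \emph{cheap} if it comes from a live pair and $z\ge y_s-\varepsilon$, or if it comes from a held object that is contested. If $\nu^{-1}(s)$ is not late, the request for $s$ must be cheap. Indeed, she has proposed to $s$, so her score is at least $y_s$. Moreover, if the request came from the holder of $s$, then she is not that holder.

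Now forget $\nu$. A \emph{transcript} is any sequence of answers of the following two kinds. A cheap request may be closed. Any request $(s,z)$ may be answered by naming an agent $i$, not named before, who has not tried $s$ and has $v_{is}\le z+\varepsilon$; requests are then opened as if $\nu(i)=s$. A transcript is extended only while at most $24F^4n$ objects have been requested. Put $\Phi=nF/Y$, and give a request the weight
\[
g(s,z)=3\cdot\mathbf 1\{\text{cheap}\}+(z+\varepsilon)\Phi .
\]
The \emph{value} of a transcript is $e^{3N-M+FD}$ times the product of the weights of its open requests. Here $D$ is the number of answers, and $N$ and $M$ count pairs as above for the named agents.

I claim that, given the data of the named agents, the expected total value of the one-step extensions of a transcript is at most its own value. Let $(s,z)$ be the next request. Closing it replaces its weight by $e^F\le3$. It remains to bound the total contribution of naming an agent by $(z+\varepsilon)\Phi$. Let $\hat g$ equal $1$ at objects already requested and $g$ elsewhere. All implied constants below are independent of $K$.

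Fix an eligible $i$. She has $v_{is}\le z+\varepsilon$ with probability at most $z+\varepsilon$. Order her untried objects by independent uniform marks, and condition on the mark $\pi$ of $s$. Every other untried object $s'$ independently multiplies the value by a nonnegative factor of mean $1-\pi a_{s'}\le e^{-\pi a_{s'}}$, where
\[
a_{s'}=y_{s'}+(1-e^{-1})\big(y_{s'}(t)-y_{s'}\big)-e^3\int_0^{y_{s'}}\hat g(s',z')\,dz'.
\]
By \eqref{stats}, the Cauchy--Schwarz inequality and $\varepsilon t'\le F^2$, the integrals sum to at most
\[
\sum_{s'\text{ requested}}y_{s'}+3n\varepsilon+\Phi\sum_{s'}y_{s'}(y_{s'}+\varepsilon)=O(FY).
\]
The function $(1-e^{-t})/\sqrt t$ decreases for $t\ge2$, so \eqref{stats} also gives $Y(t)\ge(1+KF/3)Y$. Leaving out $s$ and the at most $n^{1/4}$ tried objects, we obtain $\sum a_{s'}\ge Y(1+KF/5-O(F))$. The integral over $\pi$ is at most the reciprocal of this quantity.

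The remaining factor is $\hat g$ at the object that $i$ holds, or $1$ if she is unmatched. Its sum over all $i$ is at most
\[
\rho+24F^4n+6\varepsilon t'n+\Phi(Y+n\varepsilon)=nF(1+O(F)).
\]
Naming therefore contributes at most
\[
e^F(z+\varepsilon)\,\Phi\,\frac{1+O(F)}{1+KF/5-O(F)}\le(z+\varepsilon)\Phi
\]
once $K$ is a large enough constant. This proves the claim.

By induction, the transcripts with no open request have expected total value at most $(2\Phi)^\rho$. By Markov's inequality, with probability at least $1-1/n$ each of them satisfies $3N-M+FD\le\rho\log(2\Phi)+\log n$. Now use \eqref{mono} and $\Phi\le2\Lambda\lambda F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
First, w.h.p.\ every matching with $r(\nu)\le\lambda$ has $N(\lambda)\le11n$. To see this, let $b_i(j)$ count the objects $s$ with $v_{is}<y_s(\lambda)$ among $i$'s next $j$ untried objects. For $j\le n/3$, each object counts with conditional probability at most $4/\lambda$, so $2^{b_i(j)}e^{-4j/\lambda}$ is a supermartingale. For larger $j$, w.h.p.\ $b_i(j)\le2Y(\lambda)\le9j/\lambda$ for all $i$. Thus $b_i(j)\le9j/\lambda+Z_i$ for all $j$, where the $Z_i$ are conditionally independent with $\Pr(Z_i>z)\le2^{-z}$. W.h.p.\ $\sum_iZ_i\le2n$, which gives the bound.

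Let $J=\lceil2\Lambda\lambda\rceil$, $F_j=\max\{2^{-j/5},f\}$, $t_0=\lambda$ and $t_{j+1}=t_je^{KF_j}$. Since $\sum_{j<J}F_j<9$, we have $t_J\le\Lambda\lambda$. W.h.p.\ the conclusion of Lemma \ref{contract} holds at all $J$ steps. Let $E_j=\rho(t_{j+1})\log(4\Lambda\lambda F_j)+\log n$. If $F_j=f$, then $4\Lambda\lambda F_j<e^{-2}$, so $E_j\le-\rho(t_{j+1})$. Otherwise
\[
E_j\le2ne^{-\lambda}\log(4\Lambda\lambda)+\log n\le nf^5\le n2^{-j}.
\]
Suppose that $\nu$ is $\varepsilon$-fair and $r(\nu)\le\lambda$. Then
\[
N(t_j)\le11n2^{-j}\qquad\text{and}\qquad D(t_j)\le24F_j^4n
\]
for all $j\le J$. This is true for $j=0$. If it is true for $j$, then $D(t_{j+1})\le D(t_j)$, so the lemma applies and gives $4N(t_{j+1})+F_jD(t_{j+1})\le12n2^{-j}$. Both bounds follow for $j+1$.

At the last step $F_{J-1}=f$, so the lemma gives $N(t_{J-1})\ge\rho(t_J)\ge\frac12ne^{-\Lambda\lambda}$. This contradicts $N(t_{J-1})\le22n4^{-\Lambda\lambda}$.
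\end{proof}

\subsection{The construction}\label{upper}

\begin{proposition}[\textbf{Attainability}]\label{construct}
There are constants $C,b>0$ such that, for any $B=B(n)\ge1$, w.h.p.\ some $B$-stable matching has average rank at most $C\min\{\log n,B^{1/3}\}$. If $B\le b\log^2n$, it can be chosen so that no agent is worse off than under DA.
\end{proposition}

The construction opens a vacancy in the DA matching and lets it travel. The vacant object takes the highest-priority agent who envies it, which vacates her object, and so on. When the vacancy gets stuck, a few agents move down their lists so as to carry it to an object where a tie offers a way out. These agents are then frozen. The key fact is that about $h^2$ objects can be searched for a tie while only about $h$ agents are frozen.

Throughout, $\gamma=10^{-4}$ and $L=\log^3n$.

\paragraph{Stable matchings of submarkets.} Fix $m$ agents and $m$ objects. For a matching between them, let $x$ be the vector of agents' costs and $y$ the vector of holders' scores, with sums $X$ and $Y$. Given $(x,y)$, no pair in this submarket blocks with probability $\prod(1-x_iy_s/n)$, the product being over pairs not matched together. The expected number of stable matchings of the submarket with data in $dx\,dy$ is therefore at most
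\begin{equation}\label{density}
e^{X/n}\cdot m!\,n^{-m}e^{-XY/n}\,dx\,dy .
\end{equation}
Apart from the factor $e^{X/n}$, this measure has a simple form. The sum $X$ has measure $m\,dX/X$. Given $X$, we have $x_i=Xe_i/\sum_je_j$ for independent standard exponentials $e_i$, and the $y_s$ are independent exponentials of rate $X/n$, independent of $x$.

In a stable matching of a submarket, an agent's \emph{fallback} is her cheapest object of the submarket at which she outranks the holder. Write $\bar x=X/m$. A \emph{path to} $i$ is a sequence $g_1,\dots,g_\ell$ of distinct agents other than $i$, with $1\le\ell\le h$, such that the fallback of each $g_j$ is held by $g_{j+1}$, where $g_{\ell+1}=i$, and these fallbacks have total cost at most $8h\bar x$. Let $Z_i$ count the paths to $i$. An agent lies on paths to at most $h$ different agents, and she starts at most one path to each.

\begin{lemma}[\textbf{Many short paths}]\label{paths}
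There is a constant $h_0$ such that, for $h_0\le h\le\log n$, the following holds w.h.p. Every stable matching of every submarket with $m\ge n(1-h^{-5})$ and $1\le\bar x\le4\log n$ satisfies
\[
\sum_{i:\,x_i\ge\bar x/2}\min\{Z_i,h^2\}\ge\frac{mh}{500},
\]
and at most $2\gamma n$ of its holders have a score within $\gamma/(B+\bar x)$ of the upper end of their class.
\end{lemma}

\begin{proof}
There are $\exp(O(nh^{-5}\log h))$ submarkets. By \eqref{density}, it suffices to bound the failure probability by $\exp(-cn/h^4)$ for each fixed $X$, under the law just described.

An exponential variable of rate at most $\bar x$ lies within $\omega$ of the upper end of a class with probability at most $\omega(\bar x+B)$. A Chernoff bound gives the second assertion.

Given $(x,y)$ and stability, fallbacks are independent across agents. As the cost $u$ increases from $x_i$, another object $s$ becomes $i$'s fallback at rate $y_s/(n-uy_s)$. Only costs up to $L$ matter. Replace these rates by $y_s/n$, for all $m$ objects. The true law has density at most $1+O(L/n)$ per agent with respect to the new one, so we lose only a factor $e^{O(L)}$.

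Agent $i$'s fallback is now $s$ with probability $y_s/Y$, and its cost is $x_i+(n/Y)e_i'$ for an independent standard exponential $e_i'$. Except with probability $e^{-cn}$, every $i$ has $x_i\ge\bar xe_i/2$ and fallback cost at most $2\bar x(e_i+e_i')$. We may thus replace the condition $x_i\ge\bar x/2$ by $e_i\ge1$, and the cost condition on paths by $\sum_j(e_{g_j}+e'_{g_j})\le4h$. The latter has probability at least $1/2$.

Since $y/Y$ is uniform on the simplex, the fallback objects are draws from a P\'olya urn. Any $r$ given agents have prescribed fallbacks with probability $\prod_sn_s!/(m(m+1)\cdots(m+r-1))$, where $n_s$ of them are sent to $s$. Hence $\E Z_i\ge h/3$. Two paths to $i$ coincide once they meet. Their union is described by three lengths and has at most one object with $n_s=2$. Hence $\E Z_i^2\le2(h+1)^3\le16h^3$. The inequality $\min\{z,h^2\}\ge z/24-z^2/(48h)^2$ now gives $\E\min\{Z_i,h^2\}\ge h/144$. As $e_i$ is independent of $Z_i$, the sum in the lemma has mean at least $mh/400$.

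Changing one agent's data changes the sum by at most $2h^3$. View each urn draw as either a uniform object or a copy of an earlier draw. Changing one draw then changes at most one later draw in expectation. The Doob martingale of the sum therefore has increments $O(h^3)$, and Azuma's inequality completes the proof.
\end{proof}

\paragraph{The procedure.} Let $h=\max\{h_0,\lceil B^{1/3}\rceil\}$ and $\lambda_*=Ah$, where $A$ is a large constant. The constant $b$ is chosen after $A$, and I call $B\le b\log^2n$ the \emph{Pareto case}. If $\lambda_*>(\log n)/100$, DA itself proves Proposition \ref{construct}, so assume otherwise.

The procedure starts from a stable matching $\mu$ with average cost $\lambda_0\in[\frac13\log n,3\log n]$ and all costs at most $L$. An \emph{edge} is a pair of cost at most $L$. Each object has a \emph{pointer}, initially at its holder's score, and its edges with scores up to the pointer are \emph{revealed}. An object \emph{scans} by raising its pointer.

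A clock starts at $n/\lambda_0$ and advances by $dv/(1-vL/n)$ when a pointer moves from $v$ to $v+dv$. For $\lambda=\lambda_0,\lambda_0/2,\dots$, the \emph{epoch of level $\lambda$} is the clock interval $[n/\lambda,2n/\lambda)$. The last epoch has $\lambda_*\le\lambda<2\lambda_*$. Below, $\lambda$ is the current level and $\omega=\gamma/(B+2\lambda)$.

One agent, the \emph{outsider}, gives up her object but keeps its cost as her current cost, and her envy is measured against it. A \emph{state} assigns the other agents and leaves one object vacant. The procedure keeps a stack of \emph{entries}. Each consists of a state and some \emph{chains}, defined below, and the top entry holds the current state. An entry is discarded from the bottom $Q=\lceil\log^4n\rceil$ rounds after it was pushed.

Agents may be \emph{frozen}, which is permanent. An agent is \emph{reserved} if she is in a chain on the stack, or does not hold the same object in all states on the stack. She is \emph{free} if she is not frozen, reserved or the outsider. Every scan stops at the first edge that belongs to a reserved agent or is cheaper than its agent's current cost. The stop is a \emph{hit} if that agent is free, and a \emph{miss} otherwise. A reserved agent who causes a miss is frozen. So is the holder of any object whose pointer exceeds $1/2$.

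Each round consists of an advance, followed if necessary by a repair.

\begin{description}
\item[Advance.] The vacant object scans for a distance of at most $1/2$. If there is no hit, the round is a \emph{dead end} and we repair. Otherwise the agent who is hit, the \emph{mover}, takes the object, and the new state is pushed.

A \emph{chain} in this state is a sequence $g_1,\dots,g_\ell$ of distinct agents. The second-cheapest revealed edge of each must lead to the object of the next, and that of $g_\ell$ to the new vacancy. Two kinds are allowed. One is the mover alone. The other consists of at most $h$ other agents who are free, whose objects have never been inspected in a repair, and whose second-cheapest edges cost at most $16h\lambda$ in total.

The chain's \emph{window} is the score interval $(v,v+\omega]$ at $g_1$'s object, where $v$ is her score. The chain is \emph{usable} if its window lies in the class of $v$ and, in the Pareto case, $g_1$ does not hold $\mu(g_1)$. Store as many usable chains as possible in the entry, up to $h^2$, together with their edges and windows.

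\item[Repair.] \emph{Inspect} the windows of the top entry by scanning them one at a time. After a miss, freeze the holder of the inspected object and go to the next window.

After a hit, move each agent of that chain along her stored edge, and give the inspected object to the agent who was hit. Freeze all these agents. Remove the entry, push the resulting state with no chains, and end the round.

If no window gives a hit, remove the entry and repeat with the one below. Whenever a repair removes an entry, its mover, if any, is frozen. The procedure fails if no entry is left to try.
\end{description}

To begin, make the unfrozen agent of highest cost the outsider, and push the resulting state with no chains. If a dead end occurs in the first $Q$ rounds, do not repair. Instead freeze the outsider and all movers, restore $\mu$, clear the stack and begin again, keeping the pointers and the clock. In the last epoch, a stop caused by the outsider counts as a hit. It completes a matching, which is the output. The procedure fails if that epoch ends first.

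\begin{lemma}[\textbf{Fairness of the procedure}]\label{sound}
At the start of each round:
\begin{enumerate}
\item[(a)] every unfrozen agent other than the outsider holds her cheapest revealed edge;
\item[(b)] if an object is vacant or has an unfrozen holder, no agent with a revealed edge there envies it;
\item[(c)] in every blocking pair $(i,s)$, agent $i$ is in the same class as the holder of $s$, and in the Pareto case $s\ne\mu(i)$.
\end{enumerate}
The output also satisfies (c).
\end{lemma}

\begin{proof}
All three hold initially by stability. They survive a restart, since each scanned object returns to a frozen agent. They also survive a successful advance, since the mover has the best score among the agents who envy the vacancy. For repairs, note that every agent whose object changes is frozen, as is every reserved agent who receives a new edge. This gives (a).

Consider a repair that succeeds at an entry with state $\sigma$. Call an edge \emph{old} if it was revealed when that entry was pushed. Relative to $\sigma$, only chain agents become worse off. The only old edge that such an agent newly envies is the one she leaves.

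For (b), take an object whose holder in $\sigma$ is still unfrozen, or is the agent just hit. She has held it since the entry was pushed, so no old edge there is envied. Its other revealed edges were passed in inspections without a stop. At that moment their agents were unreserved and did not envy the object. Those agents are no worse off now, so (b) holds.

For (c), every object except the inspected one is now held through an old edge. Only an old edge can block there. A new blocking pair would thus involve a chain agent $g_{j+1}$ and the object she left. But that object had never been inspected when the entry was pushed, so its pointer was at her score, and $g_j$ outranks her. At the inspected object, the scan passed no envious agent, so only $g_1$ blocks. This pair satisfies (c) because the chain is usable. The same arguments apply when the outsider is hit.
\end{proof}

Two further facts are immediate from the rules. An object once held by a frozen agent is held only by frozen agents thereafter, and never scans in an advance again. Also, chains of different entries on the stack share no agent, so a stored window stays unscanned until it is inspected.

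\begin{proof}[Proof of Proposition \ref{construct}]
\emph{Step 1: Reduction to a given stable matching.} Let $\mathcal G$ be the event that the conclusion of Lemma \ref{paths} holds, that every agent and object has at most $2L$ edges, and that
\begin{equation}\label{deg}
\sum_s\#\{i:u_{is}\le z\}^2\le3nz^2\quad\text{for all integers }1\le z\le L.
\end{equation}
By the lemma and the Chernoff and Chebyshev inequalities, $\mathcal G$ holds w.h.p. By Proposition \ref{ta} and Remark \ref{basic}, the average cost of DA is w.h.p.\ in $[\frac13\log n,3\log n]$. The measure \eqref{density} with $m=n$ gives this range mass $O(n^4)$.

Fix $\lambda_0$ in this range, draw $(x,y)$ as described after \eqref{density}, and condition on $\mu$ being stable with these data. (Data outside $[0,n]^n\times[0,1]^n$ contribute nothing.) It suffices to show that the event ``$\mathcal G$ holds, but the procedure does not output a matching of average cost at most $4\lambda_*$'' has probability $O(n^{-5})$. For then, w.h.p., the procedure succeeds from every stable matching in the range, including DA.

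Below, \emph{almost always} means except with probability $O(n^{-5})$. Halt the procedure as soon as any bound asserted to hold almost always, or any consequence of $\mathcal G$, is seen to fail. Those bounds can then be used in conditional expectations.

\medskip
\emph{Step 2: The stream of edges.} Almost always, all initial costs are at most $L$, and at least $n^{1/3}$ unfrozen agents have cost at least $\frac12\lambda_0\log n$.

During a scan, each agent with no revealed edge at that object appears at rate $L/n$ per unit of clock time, with a cost uniform on $[0,L]$. Add \emph{dummy} arrivals at the same rate for the other agents. The arrivals then form independent Poisson processes, one per agent. Almost always there are only $\tO(1)$ dummies.

Let $\xi_i$ be the minimum of $i$'s initial cost and the costs of her arrivals so far. By Lemma \ref{sound}(a), $\xi_i$ is the current cost of all but $\tO(1)$ unfrozen agents. At clock time $\tau$, the $\xi_i$ are within a factor $1+o(1)$ of independent exponentials of mean $n/\tau$. Thus, almost always, throughout every epoch
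\begin{equation}\label{xi}
0.4n\lambda\le\sum_i\xi_i\le1.1n\lambda,\qquad\sum_i\xi_i^2\le3n\lambda^2,
\end{equation}
and the $\xi_i$ decrease at most $n$ times in total during the epoch. Likewise, once $\lambda\le\gamma\lambda_0/2$, at most $\gamma n$ free agents hold their object under $\mu$.

Next, few pointers exceed $1/2$. Fix a level $\lambda$. Call an arrival \emph{final} if it attains its agent's value of $\xi_i$ at time $4n/\lambda$. Given these values, the final arrivals occur at independent uniform times. Almost always at least $n/3$ of them occur after $2n/\lambda$. Until then, final arrivals that are not dummies therefore have rate at least $\lambda/16$.

An object that reveals one makes no further advance during this period, since its holder either cannot be hit again or is frozen. An object is also inspected at most twice, once for each kind of chain. Its pointer can thus exceed $1/2$ only if it started above $1/4$, or if the object scanned a distance $1/8$ without a final arrival. By the rate bound, the distances that objects scan before their first final arrival are dominated by independent exponentials of rate $\lambda/16$. So almost always at most $4ne^{-\lambda/128}$ pointers exceed $1/2$ by the end of the epoch.

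Apply Cauchy--Schwarz with \eqref{xi} and sum over epochs. The agents frozen because of a pointer have total $(1+\text{cost})$, measured when they are frozen, of at most $ne^{-\lambda/300}$. Here and below, $\lambda\ge A$ is large.

\medskip
\emph{Step 3: Accounting.} An entry has \emph{weight} $w$, equal to $1$ plus its mover's cost before the move, or $1$ if it has no mover. It has \emph{mass} $p=\min\{1,\lambda\omega\cdot\#\text{stored chains}\}$, computed when it is pushed. Let $W$ be the running total of the following charges:
\begin{itemize}
\item $w$ for each entry removed in a repair;
\item in a successful repair, $1$ plus the new cost for each chain agent, and $1$ plus the old cost for the agent who was hit;
\item $1$ plus the holder's cost when an inspection ends in a miss;
\item $1+L$ for each reserved agent who causes a miss, and each agent frozen in a restart.
\end{itemize}
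Put $U=W+ne^{-\lambda/300}$, so that $U\ge n^{0.99}$. The sum of $(1+\text{current cost})$ over frozen agents is at most $U$. At the start of a round, at most $h^2U$ objects have been inspected. Halt also if $U>n\lambda^{-12}$. Step 6 shows that this almost always does not happen.

Adjacent states on the stack differ in at most $h+2$ agents, so only $\tO(1)$ agents are reserved. By \eqref{xi}, hits occur at rate at least $\lambda/3$ per unit of score, misses at rate at most $CU/n$, and stops at rate at most $2\lambda$. An agent who is hit has expected old cost $O(\lambda)$. The conditional probability $q$ that a round is a dead end satisfies
\begin{equation}\label{q}
q\le\frac{CU}{n\lambda}+e^{-\lambda/6}\le\frac{CU}{n\lambda}\le C\lambda^{-13}.
\end{equation}
All but $\tO(1)$ successful advances decrease some $\xi_i$, and each dead end adds at least $1$ to $W$. So an epoch has at most $3n$ rounds.

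\medskip
\emph{Step 4: Advances supply mass.} Call an epoch \emph{early} if we are in the Pareto case and $\lambda>\gamma\lambda_0/2$. Let $H_\lambda=h+B/\lambda$ in early epochs and $H_\lambda=h$ otherwise. I claim that the mass $p$ pushed in a round satisfies
\begin{equation}\label{mass}
\E[p\mid\text{past}]\ge c/H_\lambda .
\end{equation}

In an early epoch, consider the chain formed by the mover. Her new edge was not revealed initially, so it is not in $\mu$. By the rate bounds in Step 3, her score falls within $\omega$ of the upper end of a class with probability at most $12\gamma$. So with probability at least $1/2$ we have $p\ge\lambda\omega\ge c/(1+B/\lambda)$.

In any other epoch, consider the submarket of free agents whose objects have never been inspected, together with those objects. It omits at most $3n\lambda^{-10}$ agents. By Lemma \ref{sound}(b) the current state is stable on it, and $\lambda/4\le\bar x\le2\lambda$ by \eqref{xi}. Hence Lemma \ref{paths} applies. Delete two kinds of paths from its sum.

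First, delete the paths containing an agent who has an edge of cost at most $16h\lambda$ to an object outside the submarket. By \eqref{deg} and Cauchy--Schwarz, there are at most $Cnh\lambda^{-4}$ such agents. Each lowers the sum by at most $h^3$, for a total of at most $Cnh/\lambda$. On the remaining paths, every fallback is its agent's second-cheapest revealed edge.

Second, delete the paths whose first agent fails the conditions for usability. There are at most $3\gamma n$ such agents, and each starts at most $h$ paths.

Let $Z_i'$ count the remaining paths to $i$. Then
\[
\sum_{i:\,x_i\ge\lambda/8}\min\{Z_i',h^2\}\ge\frac{nh}{1000}.
\]
So on $\mathcal G$ the revealed data exhibit this many paths that would be usable chains if $i$ moved. Select at most $h^2$ of them for each $i$. Apart from at most $2L$ agents with a revealed edge at the vacancy, each $i$ in the sum has probability at least $c/n$ of being hit before any agent on her selected paths receives a new edge. Since $\lambda\omega\ge\gamma/(3h^2)$, this proves \eqref{mass}.

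Choose $b$ so small that $B\le(\gamma\lambda_0/2)^2/(2A)$ in the Pareto case. Then, for all levels $\lambda\le\lambda'$,
\begin{equation}\label{H}
\sum_{\text{levels }\lambda''\in[\lambda,\lambda']}H_{\lambda''}\le\frac{2\lambda'}A .
\end{equation}
Indeed, the terms $h$ contribute at most $h\lambda'/\lambda\le\lambda'/A$. The terms $B/\lambda''$ occur only if $\lambda'$ is early, and then they sum to at most $\lambda'/A$. In particular, \eqref{q} makes $qH_\lambda$ as small as we wish when $A$ is large.

\medskip
\emph{Step 5: Repairs are short.} Entries on the stack date from the current or the previous epoch, so an entry of mass $p$ has unscanned windows of total length at least $p/(2\lambda)$. Each stop is a hit with probability at least $1/2$. When tried, the entry therefore succeeds with probability at least $\frac12(1-e^{-p/6})\ge p/20$. It follows that the mass $T$ removed by a repair satisfies $\Pr(T>z)\le e^{-(z-1)/20}$.

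The mass pushed minus the mass removed in a round thus has conditional mean at least $c/H_\lambda-Cq\ge c/\log n$. It is at most $1$ and has an exponential lower tail. By the exponential supermartingale inequality, its sum over any $Q$ consecutive rounds is positive, except with probability $\exp(-c\log^2n)$. A failed repair would remove every entry pushed in the preceding $Q$ rounds, so almost always no repair fails. Each attempt to begin ends in a restart with probability at most $n^{-c}$, by \eqref{q}. Almost always there are only $O(1)$ restarts.

For an entry $j$ on the stack, let $S_j$ be the total mass above it, and define
\[
\Psi=\sum_jw_je^{-S_j/40}.
\]
A repair reaches entry $j$ with probability at most $e^{-S_j/20}$, so it removes expected weight at most $\Psi$. It also has at most one miss in expectation. Charges for a chain of the first kind are bounded by the weight of its entry, and those for a chain of the second kind are $O(h\lambda)$. The increase of $W$ in a round therefore satisfies
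\begin{equation}\label{dW}
\E[\Delta W\mid\text{past}]\le Cq(\Psi+h\lambda)+\tO(1)/n,
\end{equation}
where the last term covers misses by reserved agents. (The $\tO(1)$ charged for restarts is negligible against $U$.)

A successful advance changes $\Psi$ to at most $e^{-p/40}\Psi+w$. A repair changes it to at most $e^{T/40}\Psi+1$, and $\E e^{T/40}\le C$. By \eqref{q} and \eqref{mass},
\[
\E[\Delta\Psi\mid\text{past}]\le-\frac c{H_\lambda}\Psi+C\lambda .
\]
Since $0\le\Psi\le\tO(1)$, Azuma's inequality shows that almost always the sum of $\Psi$ over the rounds of each epoch is at most $CH_\lambda n\lambda$.

\medskip
\emph{Step 6: The frozen set stays small.} By \eqref{q} and \eqref{dW}, the conditional means of $\Delta W/U$ sum over an epoch to at most
\[
\sum_{\text{rounds}}\frac{C(\Psi+h\lambda)}{n\lambda}+o(1)\le CH_\lambda .
\]
Each $\Delta W/U$ is at most $\tO(1)n^{-0.99}$. By Azuma's inequality, almost always $U$ grows by a factor of at most $e^{C_1H_\lambda}$ within each epoch, where $C_1$ does not depend on $A$. At the start of the epoch, $U$ rises by at most $ne^{-\lambda/300}$. Take $A\ge1200C_1$. By \eqref{H}, throughout the epoch of level $\lambda$,
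\[
U\le\sum_{\text{levels }\lambda'\ge\lambda}n\exp\Big(-\frac{\lambda'}{300}+\frac{2C_1\lambda'}A\Big)\le2ne^{-\lambda/600}<n\lambda^{-12}
\]
for large $A$. So the halting rule of Step 3 is almost always not triggered.

\medskip
\emph{Step 7: The output.} The outsider's cost is at least $\frac12\lambda_0\log n$. The last epoch has length at least $n/(2\lambda_*)$, of which only $\tO(1)$ is spent at objects where she already has an edge. The probability that it ends without her being hit is at most
\[
\exp\Big(-(1-o(1))\frac{\lambda_0\log n}{4\lambda_*}\Big)\le n^{-7}.
\]
The output $\nu$ has total cost at most $1.1n\lambda+U+\tO(1)\le4n\lambda_*$, as Step 1 requires. It is $B$-stable by Lemma \ref{sound}, and $r(\nu)\le C\lambda_*$ by Remark \ref{basic}.

Finally, consider the Pareto case with $\mu$ the DA matching. Give each agent the better of $\mu(i)$ and $\nu(i)$. Suppose two agents $i\ne j$ receive the same object $s=\mu(i)=\nu(j)$. If $v_{is}<v_{js}$, then $(i,\mu(i))$ blocks $\nu$, contrary to Lemma \ref{sound}(c). Otherwise $(j,s)$ blocks $\mu$, which is stable. So this assignment is a matching. An agent who envies an object in it envies that object under both $\mu$ and $\nu$, and the object has its holder from one of the two. The matching is therefore $B$-stable, and every agent likes it at least as much as both $\mu$ and $\nu$.
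\end{proof}

\subsection{Proofs of the theorems}\label{derive}

\begin{proof}[Proof of Theorem \ref{coarse}]
The upper bounds are Proposition \ref{construct}. For the lower bound, let $\lambda=\kappa\min\{\log n,B^{1/3}\}$. A $B$-stable matching is $(1/B)$-fair, and hence $(\kappa/\lambda^3)$-fair. If $\lambda\ge\lambda_1$, apply Proposition \ref{lower}. Otherwise use $r(\nu)\ge1>\lambda/\lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (i), let $\lambda=\kappa R$. As above, we may assume $\lambda\ge\lambda_1$. With $\varepsilon=\kappa/\lambda^3$ we have $\varepsilon n/2>k+1$. By Remark \ref{basic}(a), w.h.p.\ every matching free of very justified envy is $\varepsilon$-fair, and Proposition \ref{lower} applies.

For (ii), DA suffices if $k\le n/\log^3n$. Otherwise let $B=\lceil2n/k\rceil$. By Remark \ref{basic}(a), w.h.p.\ each class of each object contains at most $k$ agents. Every $B$-stable matching is then free of very justified envy, and Proposition \ref{construct} gives (ii) and (iii).
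\end{proof}

\section{Conclusion}\label{conclusion}

In the balanced uniform market, the intensity of priority violations trades off against average rank according to a cube-root law. Thresholds that are a vanishing share of the priority list can already lower the average rank by an unbounded factor while harming nobody. Adding a threshold to the usual proposal process does not achieve this. The gain comes from choosing where to use the tolerance.

The results are asymptotic, and the constants in the proofs are too large to give guidance at a particular market size. They also concern truthful preferences, and I make no claim about the incentives created by the construction. Three questions remain. Does the optimal average rank, divided by $(n/k)^{1/3}$, converge when $n/\log^3n\ll k\ll n$? Can the optimal order be reached by a Pareto improvement over DA when $k$ lies between $n/\log^3n$ and $n/\log^2n$? And how much of the gain is available to a strategyproof mechanism?

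\end{document}
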